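\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\def\va{\varepsilon}\def\R{\mathbb{R}}
\def\bP{\mathbf{P}}\def\bQ{\mathbf{Q}}\def\bE{\mathbf{E}}
\def\ba{\mathbf{a}}\def\bA{\mathbf{A}}\def\bI{\mathbf{I}}
\def\pto{\overset{p}{\longrightarrow}}
\def\dto{\overset{d}{\longrightarrow}}

\begin{document}

\begin{center}
{\Large\bf Likelihood type estimation for the CIR model\\[2pt]
with small $\alpha$-stable noises: arbitrary dispersion rates\\[4pt]
and degenerate initial states}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.} The drift and volatility parameters of a CIR type model with noise coefficient proportional to $\va y^{1/q}$ are estimated from $n$ discrete observations. We find the limit laws of a maximum likelihood type and a Pitman type estimator as $\va\to0$ and $n\to\infty$ at any relative speed, and prove a matching minimax lower bound. The process may start at its equilibrium, where the limit is mixed normal. It may also start at zero, where the optimal rates change at $q=2$ and $q=2/3$, and asymptotic normality fails for $q<2$.
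\end{quote}

\section{Introduction}

The Cox-Ingersoll-Ross (CIR) model for the short rate is a diffusion with affine drift and square-root volatility. A counterpart with jumps and heavy tails is
\begin{equation}\label{sde}
dy_\va(t)=(a_1-a_2y_\va(t))dt+a_3\va\,y_\va(t-)^{1/q}dz_0(t),\qquad y_\va(0)=x_0\ge0 .
\end{equation}
Here $z_0$ is the centred stable process with L\'evy measure $z^{-1-\alpha}1_{\{z>0\}}dz$ and $1<\alpha<2$. We take $a_1\ge0$, $a_2\in\R$, $a_3,\va,q>0$ and $1/q+1/\alpha\ge1$. The equation then has a unique nonnegative strong solution; see \cite{LMy}. (For $q<1$ the coefficients are locally Lipschitz, and positivity excludes explosion.) The choice $q=\alpha$ gives the stable CIR model of \cite{LM}.

We observe $X_k=y_\va(t_k)$ at the times $t_k=k/n$, $0\le k\le n$. The numbers $\alpha,q,\va$ are known, and $\ba=(a_1,a_2,a_3)$ is to be estimated as $n\to\infty$ and $\va=\va_n\to0$.

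For small Brownian noise, the Euler contrast was analysed in \cite{SU} under a balance condition between $\va$ and $n$. Such conditions were relaxed in \cite{GS,GLV} by using the flow of the noiseless equation. Least squares estimators under small L\'evy noise are treated in \cite{LSS,MY}. For stable noise of fixed size, quasi-likelihood estimators were developed in \cite{Mas,CG}. Bayraktar and Cl\'ement \cite{BC} extended them to the stable CIR model with $x_0>0$ and unknown $\alpha$, and left efficiency open. Local asymptotic mixed normality was proved for equations with constant scale in \cite{CGN,KM}.

The closest work is that of Yang \cite{Yang}, who maximised the likelihood of the Euler scheme for \eqref{sde}. By \cite[Theorem 2.3]{Yang}, this estimator is asymptotically normal with rates $(v_{\va,n},v_{\va,n},\sqrt n)$, where
$$v_{\va,n}:=\va^{-1}n^{1/\alpha-1/2}.$$
That theorem assumes that $\va^{-1}n^{1/\alpha-1}$ has a finite limit $m_0$, that a limiting contrast has a unique maximum (which forces $m_0>0$), and that $x_0$ is not an equilibrium of the drift. The Euler likelihood is undefined for $x_0=0$, and no lower bound is proved there.

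We remove these restrictions. Write $h=1/n$, $\beta=1/q$, $\iota=1_{\{x_0=0\}}$, and let $p$ be the density of $z_0(1)$. Put
$$
\psi_t(x)=xe^{-a_2t}+a_1\int_0^te^{-a_2s}ds,\qquad
\sigma_\ba(x)=a_3\va\Big(\int_0^h(x+\iota a_1s)^{\alpha\beta}ds\Big)^{1/\alpha}.
$$
In the negligible cases $x<0$ and $x=\iota=0$ we set $\sigma_\ba(x)=a_3$ instead. Our \emph{likelihood type function} is
$$
L_n(\ba)=\prod_{k=1}^n\frac1{\sigma_\ba(X_{k-1})}\,
p\Big(\frac{X_k-\psi_h(X_{k-1})}{\sigma_\ba(X_{k-1})}\Big).
$$
Given a compact set $\bA$, the \emph{maximum likelihood type estimator} $\hat\ba_n$ is any measurable maximum point of $L_n$ on $\bA$. The \emph{Pitman type estimator} is
$$\tilde\ba_n=\int_\bA\ba L_n(\ba)d\ba\Big/\int_\bA L_n(\ba)d\ba .$$

Our main result, Theorem \ref{main}, gives the limit laws of both estimators for every sequence $\va_n\to0$, with no identifiability assumption. It also identifies the limit of the exact likelihood ratios and the local minimax risk. The two degenerate initial states behave differently from the others. At the equilibrium, $a_2$ is estimated at the rate $n^{1/\alpha-1/2}$, however small $\va$ is. At zero, if $q<2$, the first few observations carry most of the information on $a_1$. The rate for $a_1$ then improves to $\va^{-1}n^{1/\alpha+1/q-1}$ and the limit is not normal; this includes the stable CIR model. Corollary \ref{euler} gives the exact range of $\va_n$ in which the conclusion of \cite{Yang} holds for the Euler estimator. Apart from the trivial case $x_0=a_1=0$, the only case we do not treat is $x_0=0$ with $1/q+1/\alpha=1$.

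The proof in Section 3 follows the likelihood ratio method of Ibragimov and Has'minskii \cite{IH}, with a Sobolev inequality as in \cite{Yos}. It rests on a total variation approximation of the sample. The idea of deriving such an approximation from one-step Hellinger bounds is taken from Cl\'ement \cite{Cle}, who considers symmetric noise and a scale bounded away from zero. We obtain the bounds needed here by one step of the parametrix method; see \cite{Kul} for that method. This argument and an auxiliary lemma are given in Section 4.

\section{Main result}

Let $\Theta=[0,\infty)\times\R\times(0,\infty)$ if $x_0>0$, and $\Theta=(0,\infty)\times\R\times(0,\infty)$ if $x_0=0$. For $\ba\in\Theta$, let $\bP^n_\ba$ be the law of $(X_1,\dots,X_n)$ and $\bE^n_\ba$ its expectation. The true value is $\bar\ba=(\bar a_1,\bar a_2,\bar a_3)$, and $y_0(t)$ denotes $\psi_t(x_0)$ computed at $\bar\ba$.

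\begin{condition}\label{cond}
{\rm(i)} $\va_n\to0$ and $\bar\ba\in\Theta$. If $x_0=0$, then $1/q+1/\alpha>1$.
{\rm(ii)} $\bA$ is a compact subset of $\R^2\times(0,\infty)$ with $\bar\ba$ in its interior. If $x_0=0$, then $\bA\subset\Theta$.
\end{condition}

Put $\ell=\log p$. Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent with density $p$, and set
$$
S(x)=\big(-\ell'(x),\,-1-x\ell'(x)\big)^\top,\qquad
\bI=\begin{pmatrix}v_1&v_2\\ v_2&v_3\end{pmatrix}=\bE[S(\zeta)S(\zeta)^\top].
$$
For $g:[0,1]\to\R^2$ define the $3\times3$ matrix
$$
\Sigma(g)=\int_0^1\begin{pmatrix}v_1g(t)g(t)^\top&v_2g(t)\\ v_2g(t)^\top&v_3\end{pmatrix}dt .
$$
We define rates $r_1,r_2$, a number $x_*$ and a matrix $\Gamma$ in three cases.

\medskip\noindent
{\bf(A)} \emph{$x_0>0$ and $\bar a_1\ne\bar a_2x_0$.} Let $x_*=0$, $r_1=r_2=v_{\va,n}$ and $\Gamma=\bar a_3^{-2}\Sigma(g)$, where $g(t)=y_0(t)^{-\beta}(1,-y_0(t))^\top$.

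\medskip\noindent
{\bf(B)} \emph{$x_0>0$ and $\bar a_1=\bar a_2x_0$.} Let $x_*=x_0$, $r_1=v_{\va,n}$, $r_2=n^{1/\alpha-1/2}$ and $\Gamma=\bar a_3^{-2}\Sigma(g)$, where now $g$ is random:
$$g(t)=x_0^{-\beta}(1,-\chi(t))^\top,\qquad
\chi(t)=\bar a_3x_0^\beta\int_0^te^{-\bar a_2(t-s)}dz_0(s).$$

\noindent
{\bf(C)} \emph{$x_0=0$.} Let $x_*=0$, $q_1=2$ and $q_2=2/3$. Call the index $i\in\{1,2\}$ \emph{regular}, \emph{critical} or \emph{singular} according as $q>q_i$, $q=q_i$ or $q<q_i$, and put respectively
$$r_i=v_{\va,n},\qquad r_i=v_{\va,n}\sqrt{\log n},\qquad r_i=v_{\va,n}\,n^{1/q-1/q_i}.$$
The index $3$ is regular. If $i$ and $j$ are both regular, $\Gamma_{ij}$ is given by the formula in (A). If $i$ is critical, $\Gamma_{ii}=v_1/(\bar a_1\bar a_3^2)$. All other entries are zero.

\medskip
In (A) and (B) all indices are called regular. Define $d_k\in\R^3$ by
$$
d_{k,1}=\frac1{\bar a_3\bar a_1^\beta}\Big(\int_{k-1}^ks^{\alpha\beta}ds\Big)^{-1/\alpha},\qquad
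d_{k,2}=-\bar a_1\big(k-\tfrac12\big)d_{k,1}
$$
at the singular indices, and by $d_{k,i}=0$ at all other indices. Then $\sum_k|d_k|^2<\infty$. Take a standard normal vector $\mathcal N\in\R^3$, with $\mathcal N$, $\Gamma$ and $(\zeta_k)$ independent, and put
\begin{equation}\label{Z}
Z(u)=\exp\Big\{u^\top\Gamma^{1/2}\mathcal N-\tfrac12u^\top\Gamma u+G(u)\Big\},\qquad
G(u)=\sum_{k\ge1}\big[\ell(\zeta_k-d_k\cdot u)-\ell(\zeta_k)\big].
\end{equation}
We shall see that, almost surely, $Z$ has a unique maximum point $\hat u$ and that $\tilde u=\int uZ(u)du/\int Z(u)du$ is well defined. The normalised error is
$$
U_n(\ba)=\Big(r_1[a_1-\bar a_1-x_*(a_2-\bar a_2)],\ r_2(a_2-\bar a_2),\ \sqrt n(a_3-\bar a_3)\Big).
$$
Let $\ba_n(u)$ be the inverse of $U_n$, and $Z_n(u)=L_n(\ba_n(u))/L_n(\bar\ba)$. The local asymptotic risk of a sequence of estimators $T=(T_n)$ is
$$
\mathcal R(T)=\lim_{K\to\infty}\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|u|\le M}
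\bE^n_{\ba_n(u)}\big[|U_n(T_n)-u|^2\wedge K\big].
$$

\begin{theorem}\label{main}
Assume Condition \ref{cond}. Then the following hold, with convergence under $\bP^n_{\bar\ba}$.

{\rm(i)} Both estimators are consistent, and $(U_n(\hat\ba_n),U_n(\tilde\ba_n))\dto(\hat u,\tilde u)$.

{\rm(ii)} Let $\bar a_1>0$. The exact likelihood ratios $d\bP^n_{\ba_n(u)}/d\bP^n_{\bar\ba}$ converge to $Z(u)$ in finite-dimensional distributions. Every sequence of estimators $T$ satisfies
$$\mathcal R(T)\ge\bE|\tilde u|^2=\mathcal R(\tilde\ba),\qquad\text{and}\qquad \mathcal R(\hat\ba)=\bE|\hat u|^2 .$$

{\rm(iii)} If $x_0>0$ or $q\ge2$, then $\hat u=\tilde u=\Gamma^{-1/2}\mathcal N$.

{\rm(iv)} If $x_0=0$ and $q<2$, then for $V=\hat u_1$ and for $V=\tilde u_1$,
$$\bP\{|V|\ge M\}\ge\tfrac14e^{-CM^q},\qquad M\ge1,$$
with a constant $C$; so $V$ is not normal. Moreover $\bE|\tilde u|^2\le\bE|\hat u|^2<\infty$, and the first inequality is strict if $q\ge2/3$.
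\end{theorem}

In the situation of (iii), part (ii) is local asymptotic normality, or mixed normality in case (B), and both estimators are efficient. The proof also gives $2\log[L_n(\hat\ba_n)/L_n(\bar\ba)]\dto|\mathcal N|^2$ there. So for $x_0>0$ one obtains confidence regions without knowing which of (A) and (B) holds. In case (A), $\Sigma(g)$ is the matrix $\mathbf\Sigma$ of \cite{Yang}.

\begin{corollary}\label{euler}
Assume Condition \ref{cond} and case {\rm(A)}. Let $\check\ba_n$ be the estimator of \cite{Yang}, which maximises over $\bA$ the function $L_n$ with $\psi_h(x)$ replaced by $x+h(a_1-a_2x)$. Then $U_n(\check\ba_n)\dto N(0,\Gamma^{-1})$ if and only if $\bar a_2=0$ or $\va_nn^{3/2-1/\alpha}\to\infty$.
\end{corollary}

\section{Proof of Theorem \ref{main}}

The letters $c,C$ denote positive constants that do not depend on $n,k,u$. As a function of the sample, $L_n(\ba)$ is the density of the law $\bQ^n_\ba$ of the chain
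\begin{equation}\label{chain}
X_k=\psi_h(X_{k-1})+\sigma_\ba(X_{k-1})\zeta_k,\qquad X_0=x_0 .
\end{equation}
The first lemma reduces the theorem to this chain. It is proved in the Appendix.

\begin{lemma}\label{tv}
Assume Condition \ref{cond}{\rm(i)}. For each compact $\mathbf K\subset\Theta$,
$$\sup_{\ba\in\mathbf K}\|\bP^n_\ba-\bQ^n_\ba\|_{TV}\le C(\va^{\alpha/2}+n^{-1/2}).$$
Moreover, under both $\bP^n_{\bar\ba}$ and $\bQ^n_{\bar\ba}$,
\begin{equation}\label{ratio}
\max_{1\le k\le n}|X_k/y_0(t_k)-1|\pto0 .
\end{equation}
\end{lemma}

There is $c_\alpha>0$ with $\bE e^{-\lambda z_0(t)}=\exp(tc_\alpha\lambda^\alpha)$ for $\lambda\ge0$. For $x\ge0$ let $\Lambda(x)=\sup_{\lambda\ge0}(\lambda x-c_\alpha\lambda^\alpha)$, which is a multiple of $x^{\alpha/(\alpha-1)}$. The density $p$ is smooth and positive. For each $j\ge0$ there are $C_j>0$ and $\gamma_j\in\R$ such that, as $x\to\infty$,
\begin{equation}\label{tails}
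p^{(j)}(x)\sim\frac{d^j}{dx^j}x^{-1-\alpha},\qquad p^{(j)}(-x)\sim C_jx^{\gamma_j}e^{-\Lambda(x)};
\end{equation}
see \cite[Section 2.5]{Zol} and \cite[Lemma 3.2]{Yang}. Hence each $\ell^{(j)}$, $j\ge1$, has polynomial growth, and $x^j\ell^{(j)}(x)\to(-1)^j(1+\alpha)(j-1)!$ as $x\to\infty$. We fix a point $z_*$ at which $\ell''$, $\ell'''$ and $\ell''''$ are all nonzero. For $w=(m,s)\in\R^2$ put
$$f(x;w)=\ell(e^{-s}(x-m))-s-\ell(x),\qquad\rho(w)=\bE e^{f(\zeta;w)/2}.$$

\begin{lemma}\label{dens}
{\rm(i)} On bounded sets of $w$, the derivatives of $f(\zeta;w)$ in $w$ of orders $1,2,3$ are dominated by a variable with finite moments of all orders. We have $\nabla f(\zeta;0)=S(\zeta)$, $\bE S(\zeta)=0$ and $\bE\nabla^2f(\zeta;0)=-\bI$, and $\bI$ is positive definite.

{\rm(ii)} For each $s_0>0$ there are $c_0,C_0>0$ such that
$$(1+|w|^2)^{-C_0}\le\rho(w)\le(1+|w|^2)^{-c_0},\qquad |s|\le s_0 .$$
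\end{lemma}

\begin{proof}
By \eqref{tails}, the derivatives in (i) are bounded by $C(1+\zeta^-)^C$, and $\zeta^-$ has all moments. The identities follow by integration by parts. The components of $S$ are linearly independent, because they tend to $0$ and $\alpha$ at $+\infty$ and $\ell'\not\equiv0$.

The location-scale family of $p$ has finite Fisher information, so $1-\rho(w)\sim w^\top\bI w/8$ as $w\to0$. Also $\rho$ is continuous, with $0<\rho(w)<1$ for $w\ne0$. Now let $|m|$ be large. Splitting the integral defining $\rho$ at $m/2$ and using the Cauchy-Schwarz inequality gives $\rho(w)\le C|m|^{-\alpha/2}$. Restricting it to $[m^+,m^++1]$ gives $\rho(w)\ge c|m|^{-(1+\alpha)/2}$. These facts imply (ii).
\end{proof}

In the next two lemmas, $(X_k)$ is the chain \eqref{chain} with parameter $\bar\ba$, constructed from $\zeta_k=n^{1/\alpha}[z_0(t_k)-z_0(t_{k-1})]$. Then
$$\log Z_n(u)=\sum_{k=1}^nf(\zeta_k;w_k(u)),\qquad w_k=(m_k,s_k),$$
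where, with $\ba=\ba_n(u)$ and $\bar\psi$ the flow at $\bar\ba$,
$$m_k(u)=\frac{\psi_h(X_{k-1})-\bar\psi_h(X_{k-1})}{\sigma_{\bar\ba}(X_{k-1})},\qquad
s_k(u)=\log\frac{\sigma_\ba(X_{k-1})}{\sigma_{\bar\ba}(X_{k-1})}.$$
The sequence $w_k(u)$ is predictable. Fix a closed box $\bA'$ that satisfies Condition \ref{cond}(ii) and contains $\bA$ in its interior. On $U_n(\bA')$ we have $|s_k|\le C$.

\begin{lemma}\label{design}
{\rm(i)} There are predictable vectors $\tilde w_k(u)$, linear in $u$ and deterministic except in case {\rm(B)}, such that for each $u$,
$$\sum_{k\le n}|w_k(u)-(d_k\cdot u,0)-\tilde w_k(u)|^2\pto0,\quad
\max_{k\le n}|\tilde w_k(u)|\pto0,\quad
\sum_{k\le n}\tilde w_k^\top\bI\tilde w_k\pto u^\top\Gamma u .$$

{\rm(ii)} Fix an integer $N\ge1$. Let $E_n=E_n(N,K)$ be the event that, for all $u\in U_n(\bA')$ and all residue classes $J$ modulo $N$,
$$\sum_{k\le n}|\nabla w_k(u)|^2\le K(1+|u|)^2,\qquad\sum_{k\le n,\,k\in J}|w_k(u)|^2\ge|u|^2/K .$$
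Then $\lim_{K\to\infty}\liminf_n\bP(E_n)=1$. In case {\rm(C)}, $\bP(E_n)\to1$ for some fixed $K$.
\end{lemma}

\begin{proof}
Let $\varphi(x)=\int_0^1e^{-xt}dt$, so that $\psi_h(x)=x+h\varphi(a_2h)(a_1-a_2x)$. Then $m_k(u)=D_k\cdot u'$, where
\begin{gather*}
D_k=\frac h{\sigma_{\bar\ba}(X_{k-1})}\Big(\frac1{r_1},-\frac{X_{k-1}-x_*}{r_2}\Big)^\top,\\
u_1'=\varphi(a_2h)u_1+r_1(\bar a_1-x_*\bar a_2)[\varphi(a_2h)-\varphi(\bar a_2h)],\qquad
u_2'=r_2n(e^{-\bar a_2h}-e^{-a_2h}).
\end{gather*}
The numbers $(\bar a_1-x_*\bar a_2)hr_1/r_2$ have a limit $\omega$, equal to $\bar a_1$ if the index $2$ is singular and to $0$ otherwise. Hence $u'\to(u_1-\omega u_2/2,u_2)$ for fixed $u$, and on $U_n(\bA')$,
\begin{equation}\label{uprime}
|u'|^2\ge c(u_1^2+u_2^2),\qquad|\nabla_uu'|\le C(1+|u|).
\end{equation}
Next, $s_k=\log(a_3/\bar a_3)+e_k(a_1)$, where $e_k(\bar a_1)=0$, and $e_k\equiv0$ if $x_0>0$. If $x_0=0$, then by \eqref{ratio}, with probability tending to one,
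\begin{equation}\label{ek}
|e_k'(a_1)|\le\beta h/(X_{k-1}+a_1h)\le C/k,\qquad k\le n .
\end{equation}

In cases (A) and (B) put $D_k^0=g(t_{k-1})/(\bar a_3\sqrt n)$. Then $\sqrt n\max_k|D_k-D_k^0|\pto0$. In (A) this follows from \eqref{ratio}. In (B) we also use that, while the chain is positive,
$$\frac{X_k-x_0}\va=\bar a_3e^{-\bar a_2t_k}\sum_{j\le k}e^{\bar a_2t_j}X_{j-1}^\beta[z_0(t_j)-z_0(t_{j-1})].$$
The integrand converges uniformly in probability by \eqref{ratio}. So the right side differs from $\chi(t_k)$ by $o_p(1)$, uniformly in $k$.

In case (C) let $D_k^0$ be $D_k$ with $X_{k-1}$ replaced by $y_0(t_{k-1})$. By \eqref{ratio}, $D_{k,i}=(1+o_p(1))D^0_{k,i}$ uniformly in $k$. Since $y_0(t)\sim\bar a_1t$ at zero,
$$|D^0_{k,i}|\le Cn^{-1/2}(v_{\va,n}/r_i)\,t_k^{\,i-1-\beta},$$
and, with $g$ as in (A), we obtain the following.
\begin{itemize}
\item If $i$ is regular, $\bar a_3\sqrt nD^0_{\lceil nt\rceil,i}\to g_i(t)$ in $L^2[0,1]$.
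\item If $i$ is critical, $k(\log n)(D^0_{k,i})^2$ is bounded, and tends to $1/(\bar a_1\bar a_3^2)$ as $k\to\infty$, $k/n\to0$.
\item If $i$ is singular, $(D^0_{k,i})_k$ converges in the norm of square summable sequences. The limit is $(d_{k,1})_k$ for $i=1$ and $(-\bar a_1(k-1)d_{k,1})_k$ for $i=2$.
\end{itemize}
Up to an error that is small for large $M$, the sums of squares of these three types come from the disjoint ranges $k>n/M$, $M<k\le n/M$ and $k\le M$. So sequences of different types are asymptotically orthogonal. The constant sequence $n^{-1/2}$ is of the first type.

In all cases, (i) now holds with
$$\tilde w_k(u)=\Big(\sum_{i\le2,\ i\text{ not singular}}D^0_{k,i}u_i,\ \frac{u_3}{\bar a_3\sqrt n}\Big).$$
The same description shows that $\sum_{k\le n,\,k\in J}D_kD_k^\top$ converges in probability, to a deterministic limit except in (B). The limit is positive definite, since $y_0$ in (A) and (C), $\chi$ in (B), and the sequence $k-1$ on $J$ are not constant. By \eqref{ek}, with probability tending to one,
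$$\sum_{k\le n}|\nabla s_k|^2\le C,\qquad\sum_{k\le n,\,k\in J}s_k^2\ge cu_3^2-Cr_1^{-2}u_1^2\qquad\text{on }U_n(\bA').$$
Together with \eqref{uprime}, this gives (ii).
\end{proof}

\begin{lemma}\label{field}
On each cube, $Z_n\dto Z$ in the uniform topology. For each $j$, the variables $\sup_{u\in U_n(\bA)}(1+|u|)^jZ_n(u)$ are tight, and $\sup_u(1+|u|)^jZ(u)<\infty$ a.s. In case {\rm(C)} the last supremum has a finite moment of order $3/4$, also when one term is deleted from $G$.
\end{lemma}

\begin{proof}
\emph{Finite-dimensional distributions.} Fix $u$. In this paragraph a quantity is called negligible if it tends to zero in probability as $n\to\infty$ and then $M\to\infty$. By Lemma \ref{design}(i), $\sum_k|w_k|^2$ is tight and $\max_{k>M}|w_k|$ is negligible. Taylor's formula, Lemma \ref{dens}(i) and Lenglart's inequality show that $\sum_{k>M}f(\zeta_k;w_k)$ differs negligibly from $\sum_{k>M}[w_k\cdot S(\zeta_k)-\frac12w_k^\top\bI w_k]$. Since $\sum_{k>M}|w_k-\tilde w_k|^2$ is negligible, we get, up to a negligible term,
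$$\log Z_n(u)=\sum_{k\le M}[\ell(\zeta_k-d_k\cdot u)-\ell(\zeta_k)]+\sum_{M<k\le n}\tilde w_k(u)\cdot S(\zeta_k)-\tfrac12u^\top\Gamma u .$$
In (A) and (C) the two sums are independent. Lindeberg's theorem applies to the second, and the first tends to $G(u)$ by Lemma \ref{limit}.

In (B) the first sum vanishes. Let $B_n(t)=n^{-1/2}\sum_{k\le nt}S(\zeta_k)$. Since $\alpha<2$ and $\bE|\zeta S(\zeta)|<\infty$,
$$\bE\big|(e^{i\lambda n^{-1/\alpha}\zeta}-1)(e^{in^{-1/2}\lambda'\cdot S(\zeta)}-1)\big|=O(n^{-1/\alpha-1/2})=o(1/n).$$
So the joint characteristic functions of $(z_0,B_n)$ factorise in the limit. Thus the finite-dimensional distributions of $B_n$ converge, stably with respect to $z_0$, to those of an independent Brownian motion with covariance $\bI$. Approximate $g$ in $L^2[0,1]$ by the step processes $g(\lfloor jt\rfloor/j)$ and use Lenglart's inequality. It follows that the second sum converges stably to $u^\top\Gamma^{1/2}\mathcal N$. As $\tilde w_k$ is linear in $u$, the convergence is joint for finitely many $u$ in all cases.

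\emph{Tightness and tails.} The variable $Z_n(u)^{1/2}/\prod_k\rho(w_k)$ has mean one. On $E_n$,
$$\prod_k(1+|w_k|^2)\ge\prod_J\Big(1+\sum_{k\in J}|w_k|^2\Big)\ge(1+|u|^2/K)^N .$$
By Lemma \ref{dens}(ii), with $c_0$ independent of $N$ and $K$,
\begin{equation}\label{aff}
\bE[Z_n(u)^{1/2};E_n]\le(1+|u|^2/K)^{-c_0N},\qquad u\in U_n(\bA').
\end{equation}
Under the probability $Z_n(u)\cdot\bP$, each $\zeta_k'=e^{-s_k}(\zeta_k-m_k)$ has density $p$ and is independent of the past. Hence
$$\nabla\log Z_n(u)=\sum_k\big[S_1(\zeta_k')e^{-s_k}\nabla m_k+S_2(\zeta_k')\nabla s_k\big]$$
is a martingale sum. Stop it before the predictable sums of $|\nabla w_k|^2$ exceed $K(1+|u|)^2$. Rosenthal's inequality gives
\begin{equation}\label{score}
\bE[Z_n(u)|\nabla\log Z_n(u)|^8;E_n]\le C(1+|u|)^8 .
\end{equation}
For large $n$, every unit cube $\mathcal C$ that meets $U_n(\bA)$ lies in $U_n(\bA')$. We apply the embedding $W^{1,4}(\mathcal C)\subset C^{1/4}(\mathcal C)$, and then the Cauchy-Schwarz inequality with \eqref{aff} and \eqref{score}:
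\begin{align*}
\bE\big[\|Z_n^{3/16}\|^4_{C^{1/4}(\mathcal C)};E_n\big]
&\le C\int_{\mathcal C}\bE\big[Z_n^{3/4}(1+|\nabla\log Z_n|^4);E_n\big]du\\
&\le C\int_{\mathcal C}(1+|u|)^{4-c_0N}du .
\end{align*}
With Lemma \ref{design}(ii), this proves tightness on cubes. Taking $N$ large and summing over lattice cubes, we also get
$$\bE\Big[\sup_{u\in U_n(\bA)}\big((1+|u|)^jZ_n(u)\big)^{3/4};E_n\Big]\le C .$$
The assertions on the suprema follow from Lemma \ref{design}(ii) and Fatou's lemma. Finally, set $w_k=0$ and $d_k=0$ for one fixed $k$. The limits of $\sum_{k\in J}D_kD_k^\top$ stay positive definite without this term. So Lemma \ref{design} and the present proof still apply.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) By Lemma \ref{tv} we may work under $\bQ^n_{\bar\ba}$. By Lemma \ref{field}, $Z$ attains its maximum and $\tilde u$ is well defined. The maximum point is unique by Lemma \ref{limit}. Since $Z_n(U_n(\hat\ba_n))\ge Z_n(0)=1$, Lemma \ref{field} shows that $U_n(\hat\ba_n)$ is tight. In any joint limit of $(Z_n,U_n(\hat\ba_n))$ the second component maximises the first, so it equals $\hat u$. Next,
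$$U_n(\tilde\ba_n)=\int_{U_n(\bA)}uZ_n(u)du\Big/\int_{U_n(\bA)}Z_n(u)du .$$
The tails of both integrals are uniformly small by Lemma \ref{field} with $j=5$. This proves the convergence in (i), jointly with $Z_n$. Consistency follows because $r_1,r_2\to\infty$.

(ii) Fix $u$. Let $F_u,F_0$ and $F'_u,F'_0$ be densities of $\bP^n_{\ba_n(u)},\bP^n_{\bar\ba}$ and $\bQ^n_{\ba_n(u)},\bQ^n_{\bar\ba}$ with respect to a common measure. By Lemma \ref{tv}, $F_0/F_0'-1$ and $F_u/F_0'-Z_n(u)$ tend to zero in $L^1(\bQ^n_{\bar\ba})$. Hence $F_u/F_0-Z_n(u)\pto0$, which gives the first assertion.

Let $W(v)=|v|^2\wedge K$. By Lemma \ref{tv}, risks for this bounded loss may be computed under $\bQ^n_{\ba_n(u)}=Z_n(u)\cdot\bQ^n_{\bar\ba}$. Let $(V_n,V)$ be $(U_n(\hat\ba_n),\hat u)$ or $(U_n(\tilde\ba_n),\tilde u)$, and let $u_n\to u$. The variables $Z_n(u_n)$ are uniformly integrable, because they and their limit $Z(u)$ have mean one. By Lemma \ref{limit}(ii),
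$$\bE[Z_n(u_n)W(V_n-u_n)]\to\bE[Z(u)W(V-u)]=\bE W(V).$$
This gives the values of $\mathcal R(\hat\ba)$ and $\mathcal R(\tilde\ba)$.

For the lower bound we use the Bayes risk argument of \cite[Section I.9]{IH}. Put
$$\Psi(Z,O)=\inf_v\int_OW(v-u)Z(u)du\Big/\int_OZ(u)du ,$$
and let $O$ be the ball $\{|u|\le M\}$. The maximal risk of $T_n$ over $O$ is at least its average over $O$. By Fatou's lemma and Lemma \ref{limit}(ii), its lower limit is therefore at least
$$\frac1{|O|}\bE\Big[\Psi(Z,O)\int_OZ(u)du\Big]=\frac1{|O|}\int_O\bE\Psi(Z,O-u)du .$$
For $|u|\le M-\sqrt M$, the set $O-u$ contains the centred ball of radius $\sqrt M$. So the right side tends to $\bE\Psi(Z,\R^3)$ as $M\to\infty$. Let $\pi=Z/\int Z$. As $K\to\infty$, the minimisers in $\Psi(Z,\R^3)$ stay bounded, so $\Psi(Z,\R^3)$ increases to $\int|\tilde u-u|^2\pi(u)du$. Finally, $\pi(u)=Z(u)\pi(0)$, and Lemma \ref{limit}(ii) gives, for $V=\hat u$ and $V=\tilde u$,
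\begin{equation}\label{post}
\bE\int|V-u|^2\pi(u)du=\int\bE\big[|V|^2\pi(-u)\big]du=\bE|V|^2 .
\end{equation}
This proves the lower bound.

(iii) Here $G=0$, and $\Gamma$ is positive definite by Lemma \ref{limit}.

(iv) Take $u=(2M,0,0)$. Since $d_{k,1}\le Ck^{-\beta}$ and $\beta>1/2$, Lemma \ref{dens}(ii) gives
$$\bE Z(u)^{1/2}=\prod_k\rho(2Md_{k,1},0)\ge\exp\Big\{-C\sum_k\log(1+M^2k^{-2\beta})\Big\}\ge e^{-CM^q}.$$
By the Cauchy-Schwarz inequality and Lemma \ref{limit}(ii), the left side is at most
$$\bP\{V\ge M\}^{1/2}+\bE[Z(u);V<M]^{1/2}=\bP\{V\ge M\}^{1/2}+\bP\{V<-M\}^{1/2}.$$
This proves the tail bound. As $Z(\hat u)\ge1$, Lemma \ref{field} shows that $\hat u$ has all moments. By \eqref{post},
$$\bE|\hat u|^2=\bE|\tilde u|^2+\bE|\hat u-\tilde u|^2 .$$

Now let $q\ge2/3$, so that $G$ is a function of $u_1$ alone. Suppose that $\hat u=\tilde u$ a.s. Then $G'(\tilde u_1)=0$ a.s. Fix $k$, write $d=d_{k,1}$, and let $G_k$ be $G$ without its $k$th term. Then $\tilde u_1=Y(\zeta_k)$, where
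$$Y(z)=\int_\R x\,p(z-d\,x)e^{G_k(x)}\,\mathrm dx\Big/\int_\R p(z-d\,x)e^{G_k(x)}\,\mathrm dx .$$
By the last assertion of Lemma \ref{field}, $Y$ is $C^1$ and may be differentiated under the integrals. Since $G_k$ is independent of $\zeta_k$, almost surely $G_k'(Y(z))=d\,\ell'(z-d\,Y(z))$ for almost all $z$, and so for all $z$. Differentiate at $z=\zeta_k$. With $\eta_k=\zeta_k-d\,\tilde u_1$ and $\pi_1=e^G/\int e^G$, we get
$$d\,\ell''(\eta_k)=G''(\tilde u_1)\int_\R(x-\tilde u_1)\,\ell'(\zeta_k-d\,x)\,\pi_1(x)\,\mathrm dx .$$
Almost surely this holds for all $k$, and $\zeta_k\to z_*$ along a subsequence. Let $\mu_j$ be the central moments of $\pi_1$. Along that subsequence $d\to0$, and Taylor's formula yields
$$\ell''(\eta_k)=G''(\tilde u_1)\Big[-\mu_2\ell''(\eta_k)+\frac d2\mu_3\ell'''(\eta_k)-\frac{d^2}6\mu_4\ell''''(\eta_k)+O(d^3)\Big].$$
In the limit, $G''(\tilde u_1)\mu_2=-1$. The terms with $\ell''$ therefore cancel for every $k$. Dividing the rest by $d$ gives $\mu_3=0$, and then dividing by $d^2$ gives $\mu_4=0$. This is impossible for a density.
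\end{proof}

\begin{proof}[Proof of Corollary \ref{euler}]
Let $\mathcal T_n(\ba)=(\varphi(a_2h)a_1,\varphi(a_2h)a_2,a_3)$. The Euler likelihood at $\mathcal T_n(\ba)$ equals $L_n(\ba)$, and $\mathcal T_n$ and $\mathcal T_n^{-1}$ tend to the identity locally uniformly. So $\mathcal T_n^{-1}(\check\ba_n)$ maximises $L_n$ on a subset of $\bA'$ that contains a fixed neighbourhood of $\bar\ba$. By consistency, it maximises $L_n$ on $\bA'$ with probability tending to one. Theorem \ref{main} for $\bA'$ now gives
$$U_n(\check\ba_n)-v_{\va,n}[\varphi(\bar a_2h)-1](\bar a_1,\bar a_2,0)\dto N(0,\Gamma^{-1}).$$
Since $\varphi(x)-1\sim-x/2$, the shift tends to zero if and only if $\bar a_2=0$ or $v_{\va,n}/n\to0$.
\end{proof}

\section{Appendix}

\begin{lemma}\label{limit}
{\rm(i)} The series $G$ converges a.s.\ to a $C^2$ function. The block of $\Gamma$ at the non-singular indices is a.s.\ positive definite.

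{\rm(ii)} $\bE Z(u)=1$, and under $Z(u)\cdot\bP$ the field $Z(u+\cdot)/Z(u)$ has the original law of $Z$.

{\rm(iii)} Almost surely, $Z$ has at most one maximum point.
\end{lemma}

\begin{proof}
(i) The terms of $G$ vanish at $0$, and their gradients at $0$ form an $L^2$-bounded martingale series. On a bounded set, the supremum of the $k$th Hessian has mean at most $C|d_k|^2$. This proves the first claim. For $u$ supported on the regular indices, $\bar a_3^2u^\top\Gamma u=\int_0^1w(t)^\top\bI w(t)dt$, where $w=(g_1u_1+g_2u_2,u_3)$. This is positive for $u\ne0$, because $g_1,g_2$ are linearly independent. A critical index only adds a positive diagonal entry.

(ii) By Lemma \ref{dens}(ii) and Kakutani's theorem, $e^{G(u)}$ is the density of the law of $(\zeta_k+d_k\cdot u)$ with respect to that of $(\zeta_k)$. So under $Z(u)\cdot\bP$, the triple $(\Gamma,\mathcal N-\Gamma^{1/2}u,(\zeta_k-d_k\cdot u))$ has the original law of $(\Gamma,\mathcal N,(\zeta_k))$. Inserting it in \eqref{Z} gives $Z(u+\cdot)/Z(u)$.

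(iii) We use the link between uniqueness and differentiability of the maximum; cf.\ \cite{Pim}. Let $G_k$ be $G$ without its $k$th term. For $j\ge1$, the function
$$F(z)=\max_{|u|\le j}[G_k(u)+\ell(z-d_k\cdot u)]$$
is locally Lipschitz and independent of $\zeta_k$. So it is a.s.\ differentiable at $\zeta_k$, and then $F'(\zeta_k)=\ell'(\zeta_k-d_k\cdot u)$ at each maximising $u$. Suppose $Z$ has two maximum points $u\ne v$. By (i) their non-singular coordinates agree, and both maximise $G$. Hence $\ell'(\zeta_k-d_k\cdot u)=\ell'(\zeta_k-d_k\cdot v)$ for all $k$, whereas $d_k\cdot u\ne d_k\cdot v$ for all but at most one $k$. Along a subsequence with $\zeta_k\to z_*$, this contradicts $\ell''(z_*)\ne0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tv}]
Constants are uniform in $\ba\in\mathbf K$, and we may assume $\va\le1$. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $p_t$ be the density of $z_0(t)$, and $\dot p_t=\partial p_t/\partial t$. The proof has five steps.

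\medskip
{\bf Step 1.} We bound the relative deviation from the flow. We use the standard inequality, for predictable $Y$,
\begin{equation}\label{max}
\bP\Big\{\sup_{t\le T}\Big|\int_0^tY_sdz_0(s)\Big|\ge r\Big\}\le Cr^{-\alpha}\,\bE\int_0^T|Y_s|^\alpha ds .
\end{equation}
It follows by estimating the compensated jumps with $|Y_s|z\le r$ in $L^2$, and the others in $L^1$.

Start \eqref{sde} at $x\ge0$, with $x+a_1>0$. Then $e^{a_2t}y_\va(t)=\Phi_t+M_t$, where
$$\Phi_t=e^{a_2t}\psi_t(x),\qquad M_t=a_3\va\int_0^te^{a_2s}y_\va(s-)^\beta dz_0(s).$$
The function $\Phi_t$ is nondecreasing and comparable to $x+a_1t$. Put
$$\Delta(x,T)=\va^\alpha\int_0^T\psi_t(x)^{\alpha\beta-\alpha}dt .$$
We claim that for $\eta,T\in(0,1]$,
\begin{equation}\label{dev}
\bP\{|M_t|>\eta\Phi_t\text{ for some }t\le T\}\le C\eta^{-\alpha}\Delta(x,T).
\end{equation}
Let $T_j=2^{-j}T$. If $|M_t|>\eta\Phi_t$ for some $t\in[T_{j+1},T_j]$, then $|M|$ exceeds $\eta\Phi_{T_{j+1}}$ by time $T_j$. Until it does so, $y_\va\le C\Phi_{T_j}$. By \eqref{max} for the stopped integral, this event has probability at most
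$$C\eta^{-\alpha}\va^\alpha T_j\Phi_{T_j}^{\alpha\beta-\alpha}\le C\eta^{-\alpha}\va^\alpha\int_{T_{j+1}}^{T_j}\psi_t(x)^{\alpha\beta-\alpha}dt .$$
Summing over $j$ gives \eqref{dev}. Note that $\Delta(x_0,1)\le C\va^\alpha$; for $x_0=0$ this uses $\beta+1/\alpha>1$. Hence \eqref{ratio} holds under $\bP^n_{\bar\ba}$.

\medskip
{\bf Step 2.} We prove a weighted $L^2$ estimate. Fix $\kappa>1$ with $\kappa^5<2^{\alpha-1}$. For $\delta\in(0,1]$ put
$$\|F\|_*^2=\int_\R\frac{F(z)^2}{p(z)}dz,\qquad\mathcal K_t(z)=t^{-1}(\delta|z|\wedge1)\,p_{\kappa^2t}(z).$$
Let $s\ge0$, $t>0$ and $s+t\le\kappa$. Let $Y$ be a random variable with $\bE|Y|^{(1+\alpha)/2}\le C$ and $\bE e^{-\lambda Y}\le\exp(\kappa sc_\alpha\lambda^\alpha)$ for all $\lambda\ge0$. We claim that
\begin{equation}\label{kernel}
\|\bE\mathcal K_t(\cdot-Y)\|_*\le C\delta^{\alpha/2}t^{-1+1/(2\alpha)} .
\end{equation}
For $x>0$, the maximum over $\lambda$ of $2\lambda x-2\kappa^5c_\alpha\lambda^\alpha$ is $2\kappa^{-5/(\alpha-1)}\Lambda(x)$, and $2\kappa^{-5/(\alpha-1)}>1$. So \eqref{tails} and Laplace's method give
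\begin{equation}\label{weight}
\frac1{p(z)}\le C(1+|z|)^{1+\alpha}+C\int_0^\infty e^{-2\lambda z}\exp(-2\kappa^5c_\alpha\lambda^\alpha)d\lambda,\qquad z\in\R .
\end{equation}
Use scaling on $|z|\le1$, and $p_{\kappa^2t}(z)\le Ct|z|^{-1-\alpha}$ on $|z|>1$. This gives
$$\int\mathcal K_t(z)^2(1+|z|)^{1+\alpha}dz\le C\delta^2t^{-2+1/\alpha}+C\int_1^\infty\frac{(\delta z\wedge1)^2}{z^{1+\alpha}}dz\le C\delta^\alpha t^{-2+1/\alpha}.$$
Next let $\lambda_1=\lambda(\kappa^2t)^{1/\alpha}$. Since $\lambda_1|z|\le\kappa c_\alpha\lambda_1^\alpha+\kappa^{-1/(\alpha-1)}\Lambda(|z|)$, scaling and \eqref{tails} give
\begin{align*}
\int\mathcal K_t(z)^2e^{-2\lambda z}dz&\le C\delta^2t^{-2+1/\alpha}\int z^2p(z)^2e^{-2\lambda_1z}dz\\
&\le C\delta^2t^{-2+1/\alpha}\exp(2\kappa^3tc_\alpha\lambda^\alpha).
\end{align*}
Now replace $\mathcal K_t$ by $\bE\mathcal K_t(\cdot-Y)$. By Minkowski's inequality, the two bounds are multiplied by at most $[\bE(1+|Y|)^{(1+\alpha)/2}]^2$ and $[\bE e^{-\lambda Y}]^2$, respectively. As $\kappa s+\kappa^3t\le\kappa^4$, the integral over $\lambda$ coming from \eqref{weight} converges, and \eqref{kernel} follows.

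\medskip
{\bf Step 3.} Fix $\nu\in[0,1)$. Let $b:(0,1]\times\R\to[1/\kappa,\kappa]$ be continuous, with
$$b(s,0)=1,\qquad|b(s,x)-b(s,z)|\le\delta s^{-\nu}|x-z| .$$
Let $\xi$ be an adapted c\`adl\`ag process and $\tau\le1$ a stopping time such that
$$\xi_s=\int_0^sb(r,\xi_{r-})^{1/\alpha}dz_0(r),\qquad s\le\tau .$$
We show that
\begin{equation}\label{hell}
H^2(\mathrm{Law}(\xi_1),p)\le C\big(\delta^\alpha+\bP\{\tau<1\}\big).
\end{equation}
We may assume $\delta\le1$. As $\kappa-1/\kappa<1$, we have $|b(s,x)-b(s,z)|\le s^{-\nu}(\delta|x-z|\wedge1)$. By scaling and \eqref{tails},
\begin{equation}\label{env}
p_{t'}+t|\dot p_{t'}|\le Cp_{\kappa^2t},\qquad t/\kappa\le t'\le\kappa t .
\end{equation}
Take $\theta\in(0,\kappa-1)$ and put $T(s,z)=\theta+\int_s^1b(r,z)dr$. Then $T(s,z)/(1+\theta-s)\in[1/\kappa,\kappa]$. Define
$$F(z)=\bE\,p_{T(\tau,z)}(z-\xi_\tau),\qquad F_1(z)=\bE\,p_\theta(z-\xi_1).$$
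The variables under the two expectations agree on $\{\tau=1\}$. So $\|F-F_1\|_{L^1}\le C\bP\{\tau<1\}$ by \eqref{env}.

For fixed $z$, the function $(s,x)\mapsto p_{T(s,z)}(z-x)$ is bounded, as are its first derivative in $s$ and all its derivatives in $x$. Up to time $\tau$, the jump intensity of $\xi$ is $b(s,\xi_{s-})$ times that of $z_0$. It\^o's formula and the backward equation for $p_t$ therefore give
$$F(z)=p_{T(0,z)}(z)+\bE\int_0^\tau[b(s,\xi_s)-b(s,z)]\,\dot p_{T(s,z)}(z-\xi_s)ds .$$
Since $|T(0,z)-1|\le\theta+C(\delta|z|\wedge1)$, it follows from \eqref{env} that
$$|F-p|\le C\theta p_{\kappa^2(1+\theta)}+C\mathcal K_{1+\theta}+C\int_0^1s^{-\nu}\,\bE\mathcal K_{1+\theta-s}(\cdot-\xi_{s\wedge\tau})ds .$$
The variable $Y=\xi_{s\wedge\tau}$ satisfies the assumptions of Step 2. Indeed, the moment bound follows from \eqref{max}, as $(1+\alpha)/2<\alpha$. The exponential bound holds because $\exp(-\lambda\xi_{s\wedge\tau}-c_\alpha\lambda^\alpha\int_0^{s\wedge\tau}b(r,\xi_r)dr)$ is a positive local martingale. Also $\|p_{\kappa^2(1+\theta)}\|_*\le C$ by \eqref{tails}, since $\kappa^3<2^{\alpha-1}$. The function $s^{-\nu}(1-s)^{-1+1/(2\alpha)}$ is integrable, so \eqref{kernel} yields $\|F-p\|_*\le C(\theta+\delta^{\alpha/2})$. Hence
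$$H^2(F_1,p)\le2\|F-F_1\|_{L^1}+2\|F-p\|_*^2\le C\big(\bP\{\tau<1\}+\theta^2+\delta^\alpha\big).$$
Let $\theta\to0$. The Hellinger distance is lower semicontinuous under weak convergence, so \eqref{hell} follows.

\medskip
{\bf Step 4.} We apply \eqref{hell} to one transition. In the notation of Step 1, put $\gamma_t=a_3\va e^{a_2t}\psi_t(x)^\beta$ and $\varsigma=(\int_0^h\gamma_t^\alpha dt)^{1/\alpha}$. Let $t(s)$, $0\le s\le1$, be the inverse of $t\mapsto\varsigma^{-\alpha}\int_0^t\gamma_r^\alpha dr$. In the time-changed filtration, $\tilde z(s)=\varsigma^{-1}\int_0^{t(s)}\gamma_rdz_0(r)$ is a copy of $z_0$. The process $\xi_s=M_{t(s)}/\varsigma$ satisfies
$$d\xi_s=(1+\varsigma\xi_{s-}/\Phi_{t(s)})^\beta d\tilde z(s).$$
Let $b(s,z)$ be the point of $[1/\kappa,\kappa]$ nearest to $(1+\varsigma z/\Phi_{t(s)})_+^{\alpha\beta}$. Fix $\eta\in(0,1)$ with $(1\pm\eta)^{\alpha\beta}\in[1/\kappa,\kappa]$, and let
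$$\tau=1\wedge\inf\{s>0:|M_{t(s)}|>\eta\Phi_{t(s)}\}.$$
The function $b(s,\cdot)$ has Lipschitz constant at most $C\varsigma/\Phi_{t(s)}$. Since $\Phi_t$ is comparable to $x+a_1t$, the number $\varsigma^\alpha$ is comparable to $\va^\alpha h\Phi_h^{\alpha\beta}$, and
$$s\le C\frac{t(s)}h\Big(\frac{\Phi_{t(s)}}{\Phi_h}\Big)^{\alpha\beta}\le C\Big(\frac{\Phi_{t(s)}}{\Phi_h}\Big)^{1+\alpha\beta}.$$
So Step 3 applies with $\nu=1/(1+\alpha\beta)$ and $\delta=C\varsigma/\Phi_h$. We have $\delta^\alpha\le C\Delta(x,h)$, and $\bP\{\tau<1\}\le C\Delta(x,h)$ by \eqref{dev}.

Now $y_\va(h)=\psi_h(x)+e^{-a_2h}\varsigma\xi_1$. For $t\le h$ we have $\psi_t(x)=(x+a_1t)(1+O(h))$. Hence $e^{-a_2h}\varsigma=\sigma_\ba(x)(1+O(h))$, uniformly in $x\ge0$ if $\iota=1$, and uniformly in $x\ge c$ if $\iota=0$. By Lemma \ref{dens}(ii), this change of scale costs $O(h^2)$ in $H^2$. Let $P(x,\cdot)$ and $Q(x,\cdot)$ be the transition laws of the sample and of \eqref{chain}. For these $x$ we have proved
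\begin{equation}\label{onestep}
H^2(P(x,\cdot),Q(x,\cdot))\le C\big(\Delta(x,h)+h^2\big).
\end{equation}

\medskip
{\bf Step 5.} Let $\mathcal I_k=[\frac12\psi_{t_k}(x_0),\frac32\psi_{t_k}(x_0)]$. If $x_0>0$, these intervals are bounded away from zero. Let $\tilde\bP$ be the law of the chain that moves from $X_k$ according to $P$ if $X_k\in\mathcal I_k$, and according to $Q$ otherwise. By \eqref{dev} with $\eta=1/2$, we have $\|\bP^n_\ba-\tilde\bP\|_{TV}\le C\va^\alpha$.

For $x\in\mathcal I_k$, the ratio $\psi_t(x)/\psi_{t_k+t}(x_0)$ lies in $[\frac12,\frac32]$, because $a_1\ge0$. Integrating one variable at a time shows that the Hellinger affinity of two chains is at least the product of the infima of their one-step affinities. By \eqref{onestep},
$$H^2(\tilde\bP,\bQ^n_\ba)\le\sum_{k=0}^{n-1}\sup_{x\in\mathcal I_k}H^2(P(x,\cdot),Q(x,\cdot))\le C\big(\Delta(x_0,1)+h\big)\le C(\va^\alpha+h).$$
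The total variation distance is at most $H$, so the first assertion of the lemma follows. It also transfers \eqref{ratio} to $\bQ^n_{\bar\ba}$.
\end{proof}

\end{document}
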